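\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\EE}{\mathbb E}
\newcommand{\Sym}{\operatorname{Sym}}\newcommand{\ev}{\operatorname{ev}}
\newcommand{\Hom}{\operatorname{Hom}}\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Part}{\operatorname{Part}}\newcommand{\Sh}{\mathrm{Sh}}\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\cN}{\mathcal N}\newcommand{\cB}{\mathcal B}\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}\newcommand{\cT}{\mathcal T}\newcommand{\cY}{\mathcal Y}
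\newcommand{\sP}{\mathsf P}\newcommand{\sG}{\mathsf G}\newcommand{\pt}{\mathrm{pt}}

\title{Linear identities between measurable information quantities:\\ a normal form and the special role of Shannon entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider all Borel functions of the joint law of finitely many finite random variables that are defined for all alphabets and invariant under relabelling. We prove that, modulo constants and Shannon entropies, they form a free module under marginalization, conditioning and the merging of disjoint groups of variables. In this sense Shannon's chain rule is the only linear identity on disjoint groups: every solution of a system of such identities is a Shannon solution plus solutions that hold by cancellation. When the groups may overlap, a system of linear identities either has only Shannon solutions or is solved by moments of self-information of arbitrarily high degree. We also decompose the top information cohomology with these coefficients. For positive laws on fixed alphabets, we show that a symmetric Borel function of the joint probabilities splits into marginal and averaged conditional terms only if it is an affine function of the entropy. The proofs use functors on finite sets, Borel group cohomology, and finite differences.
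\end{abstract}

\section{Introduction}\label{sec:intro}

Shannon entropy is determined, up to a factor, by measurability and the chain rule $H(X,Y)=H(X)+H(Y\mid X)$ \cite{Fa,Lee}. Baudot--Bennequin and Vigneaux \cite{BB,V} read this rule as a cocycle condition. This suggests that higher equations might single out quantities which measure interactions of higher order. Chain rules of other shapes serve as axioms in partial information decomposition \cite{Gu,MMWG}. Linear relations have been determined within particular families of functions. Han \cite{Han} showed that the joint entropies are linearly independent. Lazovskiy, Kazantsev and Stasenko \cite{LKS} proved that a moment of self-information splits into marginal and averaged conditional terms only if the underlying polynomial does, so that moments give nonzero classes in top information cohomology. Here we fix neither the family of functions nor the shape of the equation. The question is which linear identities can hold between measurable information quantities at all.

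A \emph{quantity} in $k$ variables is a real function $F(X_1;\dots;X_k)$ of the joint law of $k$ random variables with arbitrary finite alphabets. It must be unchanged when each $X_i$ is composed with an injective map, and Borel on the closed simplex of laws for every choice of alphabets. Let $\cN_k$ be the space of these quantities, with $\cN_0=\R$. Write $X_A=(X_i)_{i\in A}$ for $A\subseteq[n]=\{1,\dots,n\}$. A \emph{substitution} of length $|\tau|=k$ in $[n]$ is a list $\tau=(A_1,\dots,A_k\mid B)$ of subsets of $[n]$. It sends $F\in\cN_k$ to
\[
F[\tau]=F(X_{A_1};\dots;X_{A_k}\mid X_B)=\sum_{b:\,P(X_B=b)>0}P(X_B=b)\,F(X_{A_1};\dots;X_{A_k}\mid X_B=b)\ \in\ \cN_n .
\]
We call $\tau$ a \emph{pattern} if $A_1,\dots,A_k,B$ are pairwise disjoint and the $A_j$ are nonempty. A pattern is \emph{standard} if $\min A_1<\dots<\min A_k$, and $\cT_n$ is the set of standard patterns in $[n]$.

Let $\Sh_k\subseteq\cN_k$ be the span of the constants and the entropies $H(X_A)$; its elements are the \emph{Shannon quantities}. Let $\Dec_k$ be the span of $\Sh_k$ and of all $F[\tau]$ with $\tau$ a pattern of length less than $k$ in $[k]$. For each $k\ge1$ choose any subspace $W_k$ such that
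\[
\cN_k=\Dec_k\oplus W_k .
\]

\begin{Theorem}[normal form]\label{thm:A}
Every quantity $F\in\cN_n$ has a unique expression
\begin{equation}\label{eq:nf}
F=c+\sum_{\varnothing\ne A\subseteq[n]}c_A\,H(X_A)+\sum_{\tau\in\cT_n,\ |\tau|\ge1}G_\tau[\tau],\qquad c,c_A\in\R,\quad G_\tau\in W_{|\tau|}.
\end{equation}
\end{Theorem}

The content is uniqueness. The conditional entropies $H(X_A\mid X_B)$ are linearly dependent because of the chain rule, and the theorem says that nothing similar happens for the elements of $W_k$, for any $k$.

This allows one to solve functional equations of any shape. A \emph{system} is a set of identities
\begin{equation}\label{eq:sys}
\sum_\nu c_\nu\,F_{l_\nu}[\sigma_\nu]=0
\end{equation}
in finitely many unknown quantities $F_l\in\cN_{k_l}$. Here the sums are finite, the $c_\nu$ are real constants, the $\sigma_\nu$ are substitutions, and equality is required for all laws on all finite alphabets. A solution is \emph{formal} if $F_l=\sum_\tau a_{l,\tau}G[\tau]$ for one quantity $G$, with $\tau$ ranging over patterns, where the numbers $a_{l,\tau}$ make the total coefficient of every symbol $G[\rho]$ in every identity zero. In that case any quantity in the same number of variables can replace $G$. For instance, $F(X;Y)=G(X)-G(X\mid Y)$ is a formal solution of $F(X;YZ)=F(X;Y)+F(X;Z\mid Y)$.

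\begin{Corollary}\label{cor:B}
If all substitutions in a system are patterns, then each of its solutions is the sum of a solution by Shannon quantities and finitely many formal solutions.
\end{Corollary}

Both kinds of solutions are found by finite-dimensional linear algebra. Quantities also form a module $\cN$ over the Boolean information structure $S$ of $n$ variables, and the normal form decomposes its top cohomology.

\begin{Corollary}\label{cor:C}
For $n\ge2$ the maps $G\mapsto G(X_{A_1};\dots;X_{A_k})$ induce an isomorphism
\[
\bigoplus_{[n]=A_1\sqcup\dots\sqcup A_k}W_k\ \cong\ H^n(S,\cN),
\]
where the sum is over the set partitions of $[n]$, with blocks in standard order. Every $W_k$ is infinite-dimensional.
\end{Corollary}

Axioms often involve overlapping groups, as in $F(XZ;YZ)=F(X;Y\mid Z)$. For such systems the moments of \cite{LKS} turn out to be universal test solutions. Put $\imath_T=-\log P_T(X_T)$. A \emph{moment of degree $d$} is a quantity $\EE\,g\big((\imath_T)_T\big)$, where $g$ is a homogeneous polynomial of degree $d$.

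\begin{Theorem}[dichotomy]\label{thm:D}
For every system, with arbitrary substitutions, exactly one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item every solution consists of Shannon quantities;
\item for infinitely many $d$ there is a nonzero solution consisting of moments of degree $d$.
\end{enumerate}
The space of solutions is finite-dimensional if and only if (i) holds.
\end{Theorem}

Thus no system \eqref{eq:sys} characterizes a non-Shannon quantity, even up to finitely many parameters. Our last result needs only one choice of alphabets.

\begin{Theorem}[fixed alphabets]\label{thm:E}
Let $n\ge2$ and $\cY=\cY_1\times\dots\times\cY_n$ with $2\le|\cY_i|<\infty$. Let $F$ be a Borel function of the positive laws on $\cY$, invariant under all permutations of $\cY$. Suppose that for some arbitrary functions $\varphi_i,\psi_i$ and all positive laws $P$,
\begin{equation}\label{eq:loc}
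F(P)=\sum_{i}\sum_{a\in\cY_i}P_i(a)\,\varphi_i(P|_{X_i=a})+\sum_i\psi_i(P_{[n]\setminus i}).
\end{equation}
Then $F=\alpha H+\beta$ with constants $\alpha,\beta$.
\end{Theorem}

The impossibility of \eqref{eq:loc} was proved in \cite{LKS} for $F=\EE\,\imath_{[n]}^m$, $m\ge2$, and the varentropy was left open there. Theorem~\ref{thm:E} covers the varentropy, and also the R\'enyi and Tsallis entropies of positive order other than $1$.

Apart from Theorem~\ref{thm:E}, the results need all alphabets and laws with zeros. They say nothing about inequalities, or about axioms imposed only on independent variables. The spaces $W_k$ are complements and are not described explicitly.

\paragraph{Idea of the proof.} Take a finite set $E$ of independent samples. For each $i$ choose a partition $\theta_i$ of $E$, and consider the probability that every $X_i$ is constant on the blocks of $\theta_i$. Variables with equal $\theta_i$ enter as a group. The discrete partition corresponds to marginalization, and the partition with one block corresponds to conditioning. So the pattern can be read off from $(\theta_i)$, except when $|E|=1$ and these two partitions coincide. Homological algebra transfers this observation to measurable quantities and turns the exceptional case into a sequence of $\Ext$ groups. We control those groups by the Borel cohomology of the group of homotheties and translations, where only linear functions and entropy survive.

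\paragraph{Organization.} Section~\ref{sec:facts} collects known facts. Section~\ref{sec:mod} introduces pattern modules and represents quantities by natural transformations. Section~\ref{sec:nf} proves the normal form and its corollaries. Sections~\ref{sec:over} and~\ref{sec:fixed} treat overlapping groups and fixed alphabets, and Section~\ref{sec:open} contains open questions.

\section{Notation and the facts used}\label{sec:facts}

\subsection{Substitutions and moments}
For a family of sets $(A_j)$ write $A_C=\bigcup_{j\in C}A_j$. If $\tau=(A_1,\dots,A_k\mid B)$ and $\rho=(C_1,\dots,C_j\mid D)$ is a substitution in $[k]$, then
\[
F[\rho][\tau]=F[\rho\tau],\qquad \rho\tau=(A_{C_1},\dots,A_{C_j}\mid A_D\cup B).
\]
Products of patterns are patterns, and products of standard patterns are standard. For a pattern $\tau$ the map $\rho\mapsto\rho\tau$ is injective. The unit is $\mathbf 1=(\{1\},\dots,\{n\}\mid\varnothing)$. Substitutions preserve Shannon quantities.

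As in \cite{LKS}, let $V_k$ have the basis $\lambda_T$, $\varnothing\ne T\subseteq[k]$, put $\lambda_\varnothing=0$, and define $\ev:\Sym V_k\to\cN_k$ by $\ev(g)=\EE\,g\big((\imath_T)_T\big)$. The quantity $\ev(g)[\tau]$ is obtained by replacing $\imath_T$ with $\imath_{A_T\cup B}-\imath_B$.

\begin{Lemma}\label{lem:ev}
The map $\ev:\Sym V_k\to\cN_k$ is injective.
\end{Lemma}
\begin{proof}
For $\varnothing\ne R\subseteq[k]$ take independent variables $Z_R$, uniform on $n_R$ letters, and put $X_i=(Z_R)_{R\ni i}$. Then $\imath_T$ is the constant $\sum_{R\cap T\ne\varnothing}\log n_R$. By M\"obius inversion the linear map $(\log n_R)\mapsto(\imath_T)$ is invertible, so these vectors $(\imath_T)$ are Zariski dense.
\end{proof}

\subsection{Functors on finite sets}
Let $\Gamma$ be the category of finite sets and partially defined maps. By a \emph{functor} we mean a contravariant functor from $\Gamma$ to real vector spaces; $\Hom$ and $\Ext$ refer to the abelian category of functors. The representable functors $\R\Gamma(-,C)$ are projective generators.

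A partial map $\alpha$ pushes vectors forward by $(\alpha_*x)_{\omega'}=\sum_{\alpha(\omega)=\omega'}x_\omega$, so functions of $x$ pull back. Let $\cL(\Omega)$ be the space of linear functions of $x\in\R^\Omega$.

We use cross effects as in \cite{Pi2}. For $e\in E$ let $d_e$ be the partial identity of $E$ which is undefined only at $e$. For a functor $\cA$ put
\[
\bar\cA(E)=\cA(E)\Big/\sum_{e\in E}d_e^*\cA(E).
\]
The $d_e^*$ are commuting idempotents. Hence $\cA\mapsto\bar\cA(E)$ is exact, and the decomposition into joint eigenspaces gives $\cA(\Omega)\cong\bigoplus_{E\subseteq\Omega}\bar\cA(E)$.

\begin{Lemma}\label{lem:add}
If $\bar\cA(E)=0$ whenever $|E|\ne1$, then $\cA\cong\cL\otimes\cA(\pt)$.
\end{Lemma}
\begin{proof}
Restriction to the points of $\Omega$ gives a map $\cA(\Omega)\to\cA(\pt)^\Omega=\cL(\Omega)\otimes\cA(\pt)$. It is natural because $\cA(\varnothing)=0$, and it is bijective on all cross effects.
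\end{proof}

The next statement is a version of Pirashvili's vanishing lemma \cite{Pi1}. We include the usual proof.

\begin{Lemma}\label{lem:pir}
Let $\mathcal K$ be a functor of two variables which vanishes if either variable is empty, and put $\cA(\Omega)=\mathcal K(\Omega,\Omega)$. Then $\Ext^i(\cL,\cA)=0$ for all $i\ge0$.
\end{Lemma}
\begin{proof}
Resolve $\cL$ by direct sums $Q_\bullet$ of representable functors. We have $\Gamma(\Omega_1\sqcup\Omega_2,C)=\Gamma(\Omega_1,C)\times\Gamma(\Omega_2,C)$. So $Q_\bullet(\Omega_1\sqcup\Omega_2)$ is a projective resolution of the two-variable functor $\cL(\Omega_1)\oplus\cL(\Omega_2)$, and by Yoneda's lemma its complex of morphisms to $\mathcal K$ is $\Hom(Q_\bullet,\cA)$. Another projective resolution is $Q_\bullet(\Omega_1)\oplus Q_\bullet(\Omega_2)$. Its summands are represented by pairs $(C,\varnothing)$ and $(\varnothing,C)$, so it has no nonzero morphisms to $\mathcal K$.
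\end{proof}

\subsection{Cohomology}

\begin{Proposition}[Borel cohomology]\label{prop:borel}
Let $\sG$ be a connected, simply connected solvable Lie group with Lie algebra $\mathfrak g$, acting on $\R$ by a continuous character $\chi$. Then the complex of Borel cochains of $\sG$ with values in $\R_\chi$ has cohomology $H^\bullet(\mathfrak g,\R_\chi)$.
\end{Proposition}

This combines three published results. Borel cochains compute measurable cohomology \cite{Mo}; the latter equals continuous cohomology \cite[Theorem~A]{AM}; and that equals Lie algebra cohomology by van Est's theorem \cite[Chapter~IX]{BW}, since the maximal compact subgroup is trivial.

For $y\subseteq[n]$ let $\cN(y)$ be the space of quantities in the variables $X_i$, $i\in y$. With the inclusions $\cN(y')\to\cN(y)$ and the action by conditioning, this is a module over $S$ in the sense of \cite[\S2]{LKS}. For this module \cite[Proposition~2.2]{LKS} reads as follows.

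\begin{Proposition}[top degree]\label{prop:top}
For $n\ge2$ the group $H^n(S,\cN)$ is the quotient of $\cN_n$ by the span of the quantities $G\big((X_j)_{j\ne i}\big)$ and $G\big((X_j)_{j\ne i}\mid X_i\big)$, where $i\in[n]$ and $G\in\cN_{n-1}$.
\end{Proposition}

\section{Pattern modules and functions of the law}\label{sec:mod}

\subsection{A criterion for freeness}

\begin{Definition}
A \emph{pattern module} $M$ consists of vector spaces $M_n$, $n\ge0$, and linear maps $M_{|\tau|}\to M_n$, $u\mapsto u[\tau]$, for $\tau\in\cT_n$, such that $u[\mathbf 1]=u$ and $u[\rho][\tau]=u[\rho\tau]$. Let $M_n^{<}$ be the sum of the images of these maps over $\tau\ne\mathbf 1$. The module is \emph{free on} subspaces $Z_k\subseteq M_k$ if the map $\bigoplus_{\tau\in\cT_n}Z_{|\tau|}\to M_n$, $(z_\tau)\mapsto\sum z_\tau[\tau]$, is bijective for all $n$.
\end{Definition}

Order $\cT_n$ by $\sigma\le\tau$ if $\sigma=\rho\tau$ for a standard pattern $\rho$. This $\rho$ is unique, so it defines a map $M_{|\sigma|}\to M_{|\tau|}$. Length is strictly increasing along chains, and $\mathbf 1$ is the greatest element. Put
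\[
C_p(M,n)=\bigoplus_{\tau_0<\dots<\tau_p=\mathbf 1}M_{|\tau_0|},\qquad \partial=\sum_{i=0}^{p-1}(-1)^i\partial_i ,
\]
where $\partial_i$ omits $\tau_i$, and $\partial_0$ also applies $M_{|\tau_0|}\to M_{|\tau_1|}$. This complex is exact as a functor of $M$. Denote its homology by $H_p(M,n)$; then $H_0(M,n)=M_n/M_n^<$.

\begin{Lemma}\label{lem:free}
(a) If $M$ is free, then $H_p(M,n)=0$ for all $p\ge1$ and all $n$. (b) If $H_1(M,n)=0$ for all $n$, then $M$ is free on any complements $Z_k$ of the $M_k^<$.
\end{Lemma}
\begin{proof}
(a) For $\tau\in\cT_n$ we have $M_{|\tau|}=\bigoplus_{\sigma\le\tau}Z_{|\sigma|}$. So the complex is a direct sum over $\sigma$. The summand for $\sigma$ is $Z_{|\sigma|}$ tensored with the augmented chain complex of the poset $\{\tau:\sigma\le\tau<\mathbf 1\}$, shifted by one. For $\sigma\ne\mathbf 1$ this poset has a least element, so the summand is acyclic. For $\sigma=\mathbf 1$ the summand lies in degree $0$.

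(b) Let $M'$ be the free module on the $Z_k$. The morphism $M'\to M$ is surjective, by induction on $n$, and it is bijective on $H_0$. By the long exact sequence its kernel $K$ has $H_0(K,n)=0$, that is $K_n=K_n^<$, for all $n$. Induction gives $K=0$.
\end{proof}

\subsection{Quantities as natural transformations}
Let $\cB(\Omega)$ be the space of Borel functions $f$ on $[0,\infty)^\Omega$ which are \emph{homogeneous}, meaning $f(ax)=af(x)$ for $a>0$. This is a functor containing $\cL$. Write $x(D)=\sum_{\omega\in D}x_\omega$. For partitions $\pi_i$ of a set $D$ let $\pi_A$ be the common refinement of the $\pi_i$, $i\in A$, with $\pi_\varnothing=\{D\}$.

\begin{Definition}
The space $\sP_k(\Omega)$ has as a basis the symbols $[D;\pi_1,\dots,\pi_k]$, where $\varnothing\ne D\subseteq\Omega$ and the $\pi_i$ are partitions of $D$. A partial map acts by taking preimages and discarding empty blocks; the result is $0$ if the preimage of $D$ is empty. A pattern $\tau=(A_1,\dots,A_k\mid B)$ in $[n]$ defines the morphism
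\begin{equation}\label{eq:sharp}
\tau^\sharp:\sP_n\to\sP_k,\qquad[D;\pi]\mapsto\sum_{b\in\pi_B}\big[\,b;\ \pi_{A_1}|_b,\dots,\pi_{A_k}|_b\,\big].
\end{equation}
\end{Definition}

We have $\rho^\sharp\tau^\sharp=(\rho\tau)^\sharp$. Hence $\Hom(\sP_\bullet,\cA)$ is a pattern module for every functor $\cA$.

\begin{Lemma}\label{lem:rep}
(a) $\Hom(\sP_\bullet,\cB)\cong\cN$ as pattern modules, and $\Hom(\sP_k,\cL)$ corresponds to the constants. (b) Every $\sP_k$ is projective.
\end{Lemma}
\begin{proof}
(a) Given $F\in\cN_k$, send $[D;\pi]$ to the function $x\mapsto x(D)\,F(\pi_1;\dots;\pi_k)$. Here the $\pi_i$ are random variables on $D$ with the law $x|_D/x(D)$, and the value is $0$ if $x(D)=0$. This is natural because $F$ is invariant under relabelling. It is compatible with patterns by \eqref{eq:sharp}.

Conversely, evaluate a morphism $\sP_k\to\cB$ on the symbol formed by a product of $k$ alphabets and its coordinate partitions, and restrict the result to the simplex. By naturality under injections of alphabets we obtain a quantity. Every symbol is a pullback of a symbol of this kind, so the two constructions are mutually inverse. A quantity which is linear in the law is constant, since it takes the same value on all point masses.

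(b) Filter $\sP_k$ by the subfunctors spanned by the symbols for which $\pi_{[k]}$ has at most $r$ blocks. Let $\Sigma_r$ be the set of $k$-tuples of partitions of $[r]$ whose common refinement is discrete. A symbol with exactly $r$ blocks is the pullback of an element of $\Sigma_r$ by a surjective partial map to $[r]$, uniquely up to the symmetric group $\mathfrak S_r$. So the $r$-th graded piece is $(Q\otimes\R\Sigma_r)_{\mathfrak S_r}$, where $Q$ is the quotient of $\R\Gamma(-,[r])$ by the non-surjective partial maps. The functor $Q$ is the direct summand cut out by composition with $\prod_e(1-d_e)$, and coinvariants of a finite group form a direct summand. Hence all graded pieces are projective, and $\sP_k$ is their direct sum.
\end{proof}

\section{The normal form}\label{sec:nf}

\paragraph{Plan.}
\begin{enumerate}[label=(\arabic*)]
\item \emph{Finite samples.} The module $\Hom(\sP_\bullet,\cA)$ is free whenever $\Ext^\bullet(\cL,\cA)=0$ (\S\ref{ss:samples}).
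\item \emph{Homogeneous cocycles.} This hypothesis holds for the functor obtained from $\cB$ by adjoining $x\log x$ and dividing by the linear functions (\S\ref{ss:cocycles}).
\item \emph{Return to quantities.} The adjoined function is a free generator in zero variables, and the differences of its conditional versions are the entropies (\S\ref{ss:concl}).
\end{enumerate}

\subsection{Finite samples}\label{ss:samples}
Let $E$ be a nonempty finite set and $\Part(E)$ the set of its partitions. The images of the $d_e^*$ in $\sP_k(E)$ span the symbols with $D\ne E$. So $\bar\sP_k(E)$ has the basis $\Part(E)^k$. Its dual $M^E_k$ is the space of functions on $\Part(E)^k$, and by \eqref{eq:sharp} patterns act on it by
\[
u[\tau](\pi)=u(\pi_{A_1},\dots,\pi_{A_k})\cdot 1\big\{\pi_B=\{E\}\big\}.
\]

\begin{Lemma}\label{lem:sample}
For $|E|\ge2$ the pattern module $M^E$ is free.
\end{Lemma}
\begin{proof}
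For $\theta\in\Part(E)^k$ put $e_\theta(\pi)=\prod_i1\{\theta_i\text{ refines }\pi_i\}$. By triangularity these functions form a basis of $M^E_k$. A partition refines $\pi_A$ if and only if it refines every $\pi_i$ with $i\in A$. Hence $e_\theta[\tau]=e_{\theta'}$, where $\theta'_i=\theta_j$ for $i\in A_j$, $\theta'_i=\{E\}$ for $i\in B$, and $\theta'_i$ is the discrete partition for all other $i$.

Let $Z_k$ be spanned by the $e_\theta$ whose entries are pairwise distinct and differ from both $\{E\}$ and the discrete partition. These two partitions are different, since $|E|\ge2$. Sorting the indices $i\in[n]$ by the value of $\theta'_i$ therefore writes every $e_{\theta'}$ uniquely as $e_\theta[\tau]$ with $e_\theta\in Z_{|\tau|}$ and $\tau\in\cT_n$.
\end{proof}

\begin{Proposition}\label{prop:crit}
If $\Ext^i(\cL,\cA)=0$ for all $i\ge0$, then $M=\Hom(\sP_\bullet,\cA)$ is free on any complements of the $M_k^<$.
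\end{Proposition}
\begin{proof}
Fix $n$. Then $C_\bullet(M,n)=\Hom(K^\bullet,\cA)$ for the cochain complex of functors
\[
K^p=\bigoplus_{\tau_0<\dots<\tau_p=\mathbf 1}\sP_{|\tau_0|},\qquad0\le p\le n,
\]
whose differential is the transpose of $\partial$. For $E\ne\varnothing$ the dual of $\bar K^\bullet(E)$ is $C_\bullet(M^E,n)$. Let $q\ge1$. By Lemmas~\ref{lem:sample} and~\ref{lem:free}(a), the cross effects of the functor $H^q(K)$ vanish for $|E|\ge2$. They also vanish for $E=\varnothing$. By Lemma~\ref{lem:add}, $H^q(K)$ is a finite direct sum of copies of $\cL$.

The complex $K^\bullet$ is bounded and consists of projectives. So there is a spectral sequence in which $\Ext^i(H^q(K),\cA)$ contributes to $H_{q-i}(M,n)$. The terms with $q\ge1$ vanish by hypothesis, and those with $q=0$ contribute to degrees at most $0$. Thus $H_1(M,n)=0$, and Lemma~\ref{lem:free}(b) applies.
\end{proof}

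\subsection{Homogeneous cocycles}\label{ss:cocycles}
Let $\cB^+(\Omega)$ be the span of $\cB(\Omega)$ and the functions $x_\omega\log x_\omega$, with $0\log0=0$. The function $x(D)\log x(D)-\sum_{\omega\in D}x_\omega\log x_\omega$ is homogeneous. Hence $\cB^+$ is a functor, and $\cB^+/\cB\cong\cL$.

For $p\ge1$ let $\cB^p(\Omega)$ be the space of Borel functions of $x_1,\dots,x_p\in[0,\infty)^\Omega$ which are jointly homogeneous and vanish if some $x_j$ is the zero vector. Thus $\cB^1=\cB$. The usual coboundary
\[
\delta f(x_1,\dots,x_{p+1})=f(x_2,\dots,x_{p+1})+\sum_{j=1}^p(-1)^jf(\dots,x_j+x_{j+1},\dots)+(-1)^{p+1}f(x_1,\dots,x_p)
\]
maps $\cB^p$ to $\cB^{p+1}$, and it maps $\cB^+$ to $\cB^2$. The view of entropy as a $2$-cocycle of an affine group, used in the next proof, is due to Cathelineau \cite{Ca} and Kontsevich \cite{Ko}; see also \cite{IK}.

\begin{Proposition}\label{prop:exact}
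The sequence $0\to\cL\to\cB^+\xrightarrow{\delta}\cB^2\xrightarrow{\delta}\cB^3\xrightarrow{\delta}\cdots$ is exact.
\end{Proposition}
\begin{proof}
Exactness at $\cB^+$ says that additive Borel functions are linear. Fix $\Omega\ne\varnothing$ and order $\R^\Omega$ coordinatewise. Let $\sG$ be the group of maps $g(v)=av+w$ of $\R^\Omega$ with $a>0$, and put $\chi(g)=a$.

For $p,q\ge0$ let $\mathsf D^{p,q}$ be the space of Borel functions $f(v_0,\dots,v_p;g_0,\dots,g_q)$, defined for $v_0\le\dots\le v_p$ and $g_j\in\sG$, which vanish if two consecutive $v_i$ coincide and satisfy
\[
f(gv_0,\dots,gv_p;gg_0,\dots,gg_q)=\chi(g)\,f(v_0,\dots,v_p;g_0,\dots,g_q).
\]
Alternating sums of omissions make this a double complex. We compute its total cohomology in two ways. All homotopies below are finite sums of Borel substitutions.

\emph{Step 1: fixed $q$.} By equivariance we may set $g_0=1$ and regard $g_1,\dots,g_q$ as parameters. Two continuous monotone maps $\alpha\le\beta$ of $\R^\Omega$ induce homotopic pullbacks, by the prism formula
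\[
\sum_i(-1)^if(\alpha v_0,\dots,\alpha v_i,\beta v_i,\dots,\beta v_{p-1}).
\]
Both the identity and the zero map are bounded above by $v\mapsto\max(v,0)$. So the cohomology lies in degree $p=0$ and consists of the functions independent of $v_0$. These form the complex of equivariant Borel cochains of $\sG$ with values in $\R_\chi$. By Proposition~\ref{prop:borel} the total cohomology is $H^\bullet(\mathfrak g,\R_\chi)$.

\emph{Step 2: fixed $p$.} Let $p\ge1$. To a strictly increasing chain $v$ associate the element $g_v(w)=\|v_p-v_0\|_1\,w+v_0$ of $\sG$. Then $g_{gv}=gg_v$, so inserting $g_v$ in front of $g_0$ is a contraction onto the equivariant functions of $v$ alone. In the variables $x_j=v_j-v_{j-1}$ these functions form $\cB^p(\Omega)$, and the remaining differential is $\delta$.

Let $p=0$, and let $z_v$ be the homothety of ratio $2$ with centre $v$. Since $z_{gv}=gz_vg^{-1}$, the formula
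\[
\sum_i(-1)^if(v;g_0,\dots,g_i,z_vg_i,\dots,z_vg_{q-1})
\]
preserves equivariance. It is a homotopy between the identity and the map $f\mapsto f(v;z_vg_0,\dots,z_vg_q)=2f$. So this column is acyclic. Consequently $H^p(\cB^\bullet(\Omega))\cong H^p(\mathfrak g,\R_\chi)$ for $p\ge1$.

\emph{Step 3: the Lie algebra.} Write $\mathfrak g=\R^\Omega\oplus\R z$, where $[z,w]=w$ and $z$ acts on $\R_\chi$ as $1$. On Lie algebra cochains with $j$ arguments in $\R^\Omega$, the element $z$ acts as $1-j$. It acts as zero on cohomology, so only $j=1$ contributes. Hence $H^p=0$ for $p\ge3$, and $\dim H^2\le|\Omega|$. The $|\Omega|$ cocycles $\delta(x_\omega\log x_\omega)$ are linearly independent modulo $\delta\cB(\Omega)$, by exactness at $\cB^+$. Therefore they span $H^2$, which is exactness at $\cB^2$.
\end{proof}

\begin{Corollary}\label{cor:ext}
$\Ext^i(\cL,\cB^+/\cL)=0$ for all $i\ge0$.
\end{Corollary}
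\begin{proof}
For $p\ge2$, let $x_1$ be indexed by $\Omega_1$ and $x_2,\dots,x_p$ by $\Omega_2$ in the definition of $\cB^p$. This exhibits $\cB^p$ in the form required by Lemma~\ref{lem:pir}. So Proposition~\ref{prop:exact} gives a right resolution of $\cB^+/\cL$ by functors on which $\Ext^i(\cL,-)$ vanishes for all $i\ge0$. Dimension shifting finishes the proof.
\end{proof}

\subsection{Conclusion}\label{ss:concl}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Put $M=\Hom(\sP_\bullet,\cB^+/\cL)$. By Lemma~\ref{lem:rep} and the isomorphism $\cB^+/\cB\cong\cL$, the space $M_n$ contains $\cN_n/\R$ as a hyperplane. Define $\eta\in M_0$ by $[D]\mapsto-x(D)\log x(D)$. For $B\subseteq[n]$ let $\eta_B\in M_n$ be its image under the pattern $(\ \mid B)$ of length zero:
\[
\eta_B:\ [D;\pi]\longmapsto-\sum_{b\in\pi_B}x(b)\log x(b).
\]
The element $\eta_\varnothing$ lies outside the hyperplane, and $\eta_B-\eta_\varnothing$ is the class of $H(X_B)$. Thus
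\[
M_0=\R\eta,\qquad M_k=\R\eta_\varnothing\oplus\cN_k/\R,\qquad M_k^<=\R\eta_\varnothing\oplus\Dec_k/\R\quad(k\ge1).
\]
By Corollary~\ref{cor:ext} and Proposition~\ref{prop:crit}, $M$ is free on $\R\eta$ and the $W_k$, $k\ge1$. So every element of $M_n$ is uniquely of the form $\sum_{B\subseteq[n]}c_B\eta_B+\sum_{|\tau|\ge1}G_\tau[\tau]$ with $G_\tau\in W_{|\tau|}$. It belongs to $\cN_n/\R$ exactly when $\sum_Bc_B=0$, and then its first sum is the class of $\sum_{B\ne\varnothing}c_BH(X_B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:B}]
The space $\Dec_k$ is stable under permutations of the variables, so we may choose $W_k$ stable too. Spread each term $G_\tau[\tau]$ of \eqref{eq:nf} evenly over the $|\tau|!$ orderings of the groups of $\tau$. Then every $F$ is uniquely a Shannon quantity $F^0$ plus a sum $\sum G_\tau[\tau]$ over \emph{all} patterns of positive length, where $G_\tau\in W_{|\tau|}$ and $G_{\rho\tau}[\rho]=G_\tau$ for permutations $\rho$. For a pattern $\sigma$, this expansion of $F[\sigma]$ is $F^0[\sigma]+\sum G_\tau[\tau\sigma]$.

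Write the unknowns as $F_l=F_l^0+\sum G_{l,\tau}[\tau]$. By uniqueness, \eqref{eq:sys} holds if and only if it holds for the $F_l^0$ and, for every pattern $\rho$ of positive length,
\[
\sum_{\nu,\tau:\ \tau\sigma_\nu=\rho}c_\nu\,G_{l_\nu,\tau}=0 .
\]
For each $k$ expand the finitely many $G_{l,\tau}$ with $|\tau|=k$ in a basis of their span. The coefficients $a_{l,\tau}$ of each basis element $G$ define a formal solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:C}]
Apply Theorem~\ref{thm:A} in $n-1$ variables to the quantities $G$ in Proposition~\ref{prop:top}. The subspace described there contains $\Sh_n$, because $H(X_{[n]})=H(X_1)+H(X_{[n]\setminus1}\mid X_1)$. So it is the sum of $\Sh_n$ and those $W_{|\tau|}[\tau]$ for which $A_1\cup\dots\cup A_{|\tau|}\ne[n]$. The remaining summands of \eqref{eq:nf} are indexed by the partitions of $[n]$. The last assertion is Proposition~\ref{prop:inf} below.
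\end{proof}

\section{Overlapping groups; moments}\label{sec:over}

\subsection{Test variables}
Fix finite random variables $Y=(Y_1,\dots,Y_m)$, $m\ge0$, with a given joint law. Let $U_k$ be the space of real functions of $k$-tuples $J=(J_1,\dots,J_k)$ of subsets of $[m]$. An arbitrary substitution $\sigma=(A_1,\dots,A_k\mid B)$ acts by
\[
u[\sigma](J)=u(J_{A_1},\dots,J_{A_k})\cdot1\{J_B=\varnothing\}.
\]
For an $m$-tuple $T=(T_1,\dots,T_m)$ of subsets of $[k]$ put $u_T(J)=\prod_{j=1}^m1\{j\notin J_{T_j}\}$. These are the squarefree monomials in the Boolean variables $1\{j\notin J_i\}$, so they form a basis of $U_k$. Moreover
\begin{equation}\label{eq:uT}
u_T[\sigma]=u_{T'},\qquad T'_j=A_{T_j}\cup B .
\end{equation}
Call $T$ \emph{diagonal} if all its entries are equal. Define $\Theta_Y:\cN_k\to U_k$ by
\[
\Theta_YF(J)=\sum_{C\subseteq[m]}(-1)^{|C|}\,F(Y_{J_1};\dots;Y_{J_k}\mid Y_C).
\]

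\begin{Lemma}\label{lem:theta}
(a) $\Theta_Y$ commutes with all substitutions. (b) If $\Theta_YF=0$ for all $m$ and all $Y$, then $F=0$.
\end{Lemma}
\begin{proof}
(a) We have $\Theta_Y(F[\sigma])(J)=\sum_C(-1)^{|C|}F(Y_{J_{A_1}};\dots;Y_{J_{A_k}}\mid Y_{J_B\cup C})$. The terms cancel in pairs unless $J_B=\varnothing$.

(b) We show by induction on $m$ that $F(Y_{J_1};\dots;Y_{J_k})=0$ for all $Y$ and $J$. This is the term $C=\varnothing$ of $\Theta_YF(J)$. Every other term is an average of such values for fewer than $m$ variables, so it vanishes.
\end{proof}

\begin{Proposition}\label{prop:inf}
Every $W_k$ is infinite-dimensional. For $k\ge2$ the moments $F_m=\EE[\imath_1^{m-k+1}\imath_2\cdots\imath_k]$, $m\ge k$, are linearly independent modulo $\Dec_k$.
\end{Proposition}
\begin{proof}
The case $k=1$ is clear, since $\Dec_1=\Sh_1$. Let $k\ge2$. Let $Y$ consist of $m$ independent fair bits, and take the $m$-tuple $T=(\{1\},\dots,\{1\},\{2\},\dots,\{k\})$. Let $\kappa(F)$ be the coefficient of $u_T$ in $\Theta_YF$.

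If $u_T$ arises in \eqref{eq:uT} from a pattern, then $B=\varnothing$ and every singleton is one of the groups, so the pattern has length $k$. The space $\Dec_k$ is spanned by images of shorter patterns, because $k\ge2$. Hence $\kappa(\Dec_k)=0$.

Given $Y_C$, the self-information of $Y_{J_i}$ is the constant $|J_i\setminus C|\log2$, which is linear in the indicator vector of $[m]\setminus C$. The sum over $C$ is an $m$-fold difference in this vector. It kills $F_{m'}$ for $m'<m$, and
\[
\Theta_YF_m(J)=(\log2)^m\sum_{\rho\in\mathfrak S_m}\prod_j\big(1-1\{j\notin J_{T_{\rho(j)}}\}\big).
\]
So $\kappa(F_m)=(-\log2)^m(m-k+1)!\ne0$. Apply this to the largest $m$ in a supposed relation.
\end{proof}

\subsection{The dichotomy}

\begin{Lemma}[growth]\label{lem:growth}
If $F\in\cN_k\setminus\Sh_k$ and $n\ge k$, then the quantities $F[\sigma]$, $\sigma\in\cT_n$, $|\sigma|=k$, span a space of dimension at least $3^{n-k}$.
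\end{Lemma}
\begin{proof}
In the normal form of $F$ some $G_\tau$ is nonzero. Let $i$ belong to the first group of $\tau$. For disjoint $I,B\subseteq[n]\setminus[k]$ consider the standard pattern
\[
\sigma=(\{1\},\dots,\{i\}\cup I,\dots,\{k\}\mid B).
\]
There are $3^{n-k}$ of these. The non-Shannon part of $F[\sigma]$ is $\sum_\rho G_\rho[\rho\sigma]$. The pattern $\rho\sigma$ determines $\rho$, by intersection with $[k]$, and $\tau\sigma$ determines $I$ and $B$. So $F[\sigma']$ has a nonzero component at $\tau\sigma$ exactly when $\sigma'=\sigma$. By Theorem~\ref{thm:A} the $F[\sigma]$ are linearly independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
In case (i) the space of solutions is finite-dimensional. In case (ii) it is infinite-dimensional by Lemma~\ref{lem:ev}. It remains to deduce (ii) from the existence of a solution $(F_l)$ with a component $F\in\cN_k\setminus\Sh_k$.

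\emph{Step 1: a non-diagonal coefficient.} Suppose that, for all $Y$, the function $\Theta_YF$ is a combination of the $u_T$ with $T$ diagonal. Let $\sigma$ range over the substitutions of length $k$ in $[n]$. By \eqref{eq:uT} and Lemma~\ref{lem:theta}, a combination $\sum_\sigma a_\sigma F[\sigma]$ then vanishes as soon as
\[
\sum_{\sigma:\ A_R\cup B=R'}a_\sigma=0\qquad\text{for all }R\subseteq[k],\ R'\subseteq[n].
\]
So the $F[\sigma]$ span a space of dimension at most $2^{k+n}$. For large $n$ this contradicts Lemma~\ref{lem:growth}. Hence we can fix $Y=(Y_1,\dots,Y_m)$ such that $\Theta_YF=\sum c_Tu_T$ has $c_T\ne0$ for a non-diagonal $T$. In particular $m\ge2$.

\emph{Step 2: solutions by moments.} Put $s_j=2^{j-1}$ for $j<m$ and $s_m=1-2^{m-1}$. Then $\sum_js_j=0$, and distinct proper subsets of $[m]$ have distinct sums. For $d\ge1$ define linear maps $\Phi_d:U_n\to\cN_n$ by
\[
\Phi_d(u_T)=\ev(L_T^d),\qquad L_T=\sum_js_j\lambda_{T_j}.
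\]
A substitution changes $\sum_js_j\imath_{T_j}$ into $\sum_js_j(\imath_{A_{T_j}\cup B}-\imath_B)=\sum_js_j\imath_{T'_j}$. So $\Phi_d$ commutes with all substitutions. Therefore $(\Phi_d\Theta_YF_l)_l$ is a solution of the system, and it consists of moments of degree $d$.

\emph{Step 3: they are nonzero.} For diagonal $T$ we have $L_T=0$. For non-diagonal $T$, the coefficient of $\lambda_R$ in $L_T$ determines the proper subset $\{j:T_j=R\}$ of $[m]$. So these forms $L_T$ are nonzero and pairwise distinct. Choose a point at which they take distinct nonzero values. The Vandermonde determinant then shows that $\sum c_TL_T^d\ne0$ for infinitely many $d$. For these $d$, Lemma~\ref{lem:ev} gives $\Phi_d\Theta_YF\ne0$.
\end{proof}

\begin{Remark}
(1) Normalizations such as $F(X;X)=H(X)$ do not help to characterize a non-Shannon quantity. Replace $H$ by a further unknown subject to the chain rule. A unique solution of the normalized system then gives a system \eqref{eq:sys} with a one-dimensional space of solutions, and Theorem~\ref{thm:D} applies.

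(2) The independence in Theorem~\ref{thm:A} does not extend to overlapping groups. The quantity $F(X;Y)=\EE(\imath_X-\imath_Y)^2$ lies outside $\Dec_2$ by Proposition~\ref{prop:inf}, yet it satisfies $F(XZ;YZ)=F(X;Y\mid Z)$.

(3) Measurability cannot be dropped, since the chain rule has non-measurable solutions; see \cite[Remark~5.4]{LKS}.
\end{Remark}

\section{Fixed alphabets}\label{sec:fixed}

We use the slices and finite differences of \cite[\S\S4.1--4.2]{LKS}. Symmetry takes the place of the explicit formula that is available for moments. Assume the hypotheses of Theorem~\ref{thm:E}, and put $f(x)=x(\cY)\,F(x/x(\cY))$ on $(0,\infty)^{\cY}$. This function is Borel, homogeneous and symmetric. By \eqref{eq:loc} it is a sum of functions, each depending only on the restriction of $x$ to a slice $\{c_i=a\}$, or only on the sums of $x$ along one coordinate. For a cell $c\in\cY$ and $s>0$, let $T_c^s$ be the shift $x_c\mapsto x_c+s$, and put $\Delta_c^s=T_c^s-1$.

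\begin{Lemma}\label{lem:branch}
For distinct cells $a,b,c$ and $s,t>0$, the function $g_{s,t}=\Delta_a^s(\Delta_b^t-\Delta_c^t)f$ is zero.
\end{Lemma}
\begin{proof}
\emph{Step 1: an ideal that kills $f$.} Let $R=\C[\xi_{e,j}:e\in\cY,\ j=1,2,3]$ act by $\xi_{e,j}\mapsto\Delta_e^{h_j}$, for arbitrary $h_1,h_2,h_3>0$. The points of the corresponding affine space are the maps $\zeta:\cY\to\C^3$. Let $Z$ be the union of the following subspaces: the maps supported in a given slice, and the maps independent of a given coordinate.

The ideal of a subspace of the first kind is generated by the $\xi_{e,j}$ with $e$ outside the slice. For the second kind it is generated by the $\xi_{e,j}-\xi_{e',j}$ with $e,e'$ differing only in the given coordinate. Each ideal kills the corresponding summand of $f$, so their intersection $I(Z)$ kills $f$. By symmetry, so does the sum $\mathfrak b$ of the images of $I(Z)$ under all permutations of $\cY$.

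\emph{Step 2: localization.} We claim that $q=\xi_{a,1}(\xi_{b,2}-\xi_{c,2})$ lies in the localization $\mathfrak bR_\zeta$ for every $\zeta\ne0$.

Suppose that $\zeta$ is supported at one cell $e$. The subspaces through $\zeta$ are those of the slices through $e$. Hence $\xi_{e',j}\in\mathfrak bR_\zeta$ if $e'$ differs from $e$ in all coordinates. Using permutations that fix $e$, we get this for all $e'\ne e$, and the claim follows.

Suppose that $\zeta$ is constant. Then it lies only on subspaces of the second kind. The alternating sum of the $\xi_{e,2}$ over a $2\times\dots\times2$ box vanishes on all of them. Its permutations span all linear forms in the $\xi_{e,2}$ with coefficient sum zero, and the claim follows again.

In all other cases we rearrange the values of $\zeta$ to obtain a point outside $Z$, which gives $\mathfrak bR_\zeta=R_\zeta$. Put $N=|\cY|$, so that $N/2\ge n$ and $N-2\ge n$. Fix a cell $o$, cells $o_i$ differing from $o$ only in coordinate $i$, and a cell $o'$ differing from $o$ in all coordinates.
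\begin{itemize}[leftmargin=2em]
\item If some value $v\ne0$ occurs at most $N/2$ times, put $v$ at $o$. Put another nonzero entry at $o'$, choosing a second copy of $v$ if there is one. At least $n$ of the remaining entries differ from $v$; put such entries at the $o_i$.
\item Otherwise $\zeta$ takes the value $0$ and just one other value, which occurs more than $N/2$ times. Put $0$ at $o$ and the other value at the $o_i$.
\end{itemize}
In both cases the new map depends on every coordinate, and its support lies in no slice.

\emph{Step 3: homogeneity.} By Step 2 the ideal $(\mathfrak b:q)$ has no zero other than $0$. By the Nullstellensatz it contains $\xi_{e,3}^r$ for some $r$ and all $e$. Thus $(\Delta_e^h)^rg_{s,t}=0$ for all $h>0$. A measurable function on a half-line whose $r$-th differences all vanish is a polynomial of degree less than $r$ (Fr\'echet's theorem; see \cite[Chapter~15]{Ku}). Applying this in each variable, we see that $g_{s,t}$ is a polynomial in $x$. Now
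\[
g_{2s,2t}=(T_a^s+1)(T_b^t+T_c^t)\,g_{s,t},\qquad g_{2s,2t}(2x)=2g_{s,t}(x).
\]
If $g_{s,t}$ were nonzero of degree $d$, comparing leading forms would give $4\cdot2^d=2$, which is impossible.
\end{proof}

Lemma~\ref{lem:branch} is the classical branching property \cite{Ng}. We finish with a direct argument.

\begin{proof}[Proof of Theorem~\ref{thm:E}]
By Lemma~\ref{lem:branch}, $(T_b^s-T_c^s)f(x)=w_s(x_b,x_c)$ for a function $w$, which by symmetry is the same for all pairs of cells. Using a third cell we get $w_s(u,v)=a_s(u)-a_s(v)$, where $a_s(u)=w_s(u,s)$ is Borel and homogeneous in $(s,u)$. The identity $w_{s+t}(u,v)=w_t(u+s,v)+w_s(u,v+t)$ shows that
\[
\gamma(s,t)=a_s(u)+a_t(u+s)-a_{s+t}(u)
\]
does not depend on $u$. It follows that $\gamma(s,t)+\gamma(s+t,r)=\gamma(t,r)+\gamma(s,t+r)$. Extended by zero, $\gamma$ is a cocycle in $\cB^2(\pt)$. By Proposition~\ref{prop:exact},
\[
\gamma(s,t)=\kappa\big[(s+t)\log(s+t)-s\log s-t\log t\big]
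\]
for a constant $\kappa$.

The homogeneous function $a'_s(u)=a_s(u)-\gamma(u,s)$ satisfies $a'_{s+t}(u)=a'_s(u)+a'_t(u+s)$. So $a'_s(u)=\phi(u+s)-\phi(u)$ for a function $\phi$ with $\phi(1)=0$. Homogeneity gives $\phi(uv)=v\phi(u)+\phi(v)$. Exchanging $u$ and $v$ and taking $v=2$, we find $\phi(u)=(u-1)\phi(2)$. Hence $a'_s(u)$ does not depend on $u$, and $w_s(u,v)=\gamma(u,s)-\gamma(v,s)$.

This means that $f-\kappa\sum_cx_c\log x_c$ is unchanged when mass is moved from one cell to another. So it is constant on the open simplex.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}[leftmargin=2em]
\item Does Theorem~\ref{thm:A} hold within the class of continuous quantities? The contraction in Step 2 of the proof of Proposition~\ref{prop:exact} need not preserve continuity at degenerate chains.
\item Describe all solutions of a system with overlapping groups in case (ii) of Theorem~\ref{thm:D}.
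\item Which non-Shannon quantities can be characterized if identities may also be imposed under hypotheses of independence or conditional independence?
\end{enumerate}

\end{document}
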